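# One Upload per Iteration: Optimal Lazy Aggregation for Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many uploads a parameter server needs to minimize a sum of $M$ convex losses when the workers decide for themselves whether to speak. We design a deterministic trigger under which one worker uploads per iteration on average. It leads to three results.

i) With this trigger, the recursion of the lazily aggregated gradient (LAG) method can save a factor of order $M$ over gradient descent, up to a logarithm, even on homogeneous data.

ii) A proximal variant needs no smoothness or Lipschitz assumption. With a $\mu$-strongly convex regularizer, it reaches accuracy $\epsilon$ in $O(S\sqrt{M/(\mu\epsilon)})$ uploads, after a start-up of order $M$ times a logarithm. Here $S$ is the total distance between the initially stored gradients and the gradients *at the solution*. Restarting gives an accelerated linear rate that depends only on the curvature near the solution.

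iii) The bound in ii) is optimal up to a constant among span protocols. It improves on every participation schedule fixed in advance by a factor of order $\sqrt M$, and on adaptive server-side sampling by a factor that reaches order $M^{1/3}$.

## 1 Introduction

We consider the problem

$$\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta)\quad\text{with}\quad \mathcal L(\theta):=R(\theta)+\sum_{m=1}^M\mathcal L_m(\theta),\tag{1}$$

where worker $m$ holds the convex loss $\mathcal L_m$ and the server holds the regularizer $R$. As in Chen, Giannakis, Sun and Yin (2018), the server broadcasts its iterates and stores an outdated gradient for each worker. The communication complexity is the total number of uploads. An upload is one vector in $\mathbb R^d$ together with a few scalars.

Chen et al. proved that their method LAG saves uploads when the smoothness constants $L_m$ are very unequal. When the $L_m$ are equal, their bound saves at most a factor of two. They nevertheless measured large savings in that case, and attributed them to *hidden smoothness*: the curvature that matters may be far below $L_m$. They left open both a theory for such settings and the treatment of nonsmooth losses.

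These questions suggest that global smoothness constants are the wrong parameters. **Our goal** is to identify the property of the local losses that governs the number of uploads, and to attain the optimal dependence on it.

### 1.1 Prior art

Two lines of work are relevant.

**Lazy communication.** LAG has been extended to stochastic gradients (Chen, Sun and Yin, 2020) and reanalyzed as a compression mechanism (Richtárik et al., 2022). These analyses assume global smoothness and do not establish an optimal number of uploads. Arjevani and Shamir (2015) proved lower bounds on the number of rounds when all workers speak in every round.

**Finite sums and coordinate methods.** Let $\kappa$ be the condition number. If the server selects workers deterministically, of order $M\sqrt\kappa$ queries are necessary for smooth losses (Woodworth and Srebro, 2016). Up to logarithms, random selection needs $M+\kappa$ queries with the SAG recursion (Schmidt et al., 2017) and $M+\sqrt{M\kappa}$ with acceleration (Allen-Zhu, 2017; Lan and Zhou, 2018). These results assume global regularity with known constants, as do recent ones for generalized smoothness (Rudomanov et al., 2026).

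The closest result without smoothness comes from accelerated proximal coordinate descent on the dual (Fercoq and Richtárik, 2015; Lin et al., 2015). Let $g_m^0$ be the stored gradient of worker $m$ and $g_m^*$ its gradient at the solution. Under uniform sampling, the leading term of their bound is

$$M\Big(\sum_m\|g_m^*-g_m^0\|^2\Big)^{1/2}\Big/\sqrt{\mu\epsilon}.\tag{2}$$

Tuning the sampling to improve (2) requires the individual distances, which depend on the unknown solution. Greedy selection adapts to such imbalance without acceleration (Nutini et al., 2015). The accelerated versions analyzed in general by Lu et al. (2018) and Locatello et al. (2018) concern smooth objectives and retain a random coordinate.

### 1.2 Our contributions

The LAG iteration is

$$\theta^{k+1}=\theta^k-\alpha\nabla^k\quad\text{with}\quad\nabla^k:=\sum_m\nabla\mathcal L_m(\hat\theta_m^k),\tag{3}$$

where $\hat\theta_m^k$ is the last iterate at which worker $m$ was refreshed. In LAG, a worker speaks when its correction is large. We let it speak when its correction is useful to the server, and we let the workers take turns. We call the resulting methods **T**urn-taking **A**ggregated **G**radient (**TAG**).

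**TAG-G** keeps (3) and changes only the selection rule. It needs $O((M+\sum_mL_m/\mu)\log(M/\epsilon))$ uploads, with no heterogeneity condition (Theorem 1).

**TAG-P** uses one local proximal step per iteration and gives our main result (Theorem 2). It applies to arbitrary closed convex losses, including constraints. Its cost is governed by a bound $S$ on the **staleness at the solution**,

$$\sum_{m=1}^M\|g_m^*-g_m^0\|\le S .\tag{4}$$

With $Q:=S/\sqrt{\mu\epsilon}\ge9\sqrt M$, the results compare as follows.

| Selection of workers | Uploads | Reference |
|---|---|---|
| Fixed in advance (full, cyclic or random) | $\Omega(MQ)$ | Theorem 3(c) |
| By the server, adaptive and randomized | $\Omega(\sqrt M Q+MQ^{2/3})$ | Theorem 3(a), (b) |
| Any rule | $\Omega(\sqrt MQ)$ | Theorem 3(a) |
| TAG-P, deterministic | $O(\sqrt MQ)$ plus start-up | Theorem 2 |

Consequences include a linear rate under hidden smoothness and an $O(M\log(2M)+\sqrt M/\epsilon)$ bound for minimizing the loss of the worst worker.

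**Notation.** Norms are Euclidean, $\theta^*$ is the minimizer of (1), and $\mathcal L^*=\mathcal L(\theta^*)$. We write $\log_2^+x=\max\{0,\log_2x\}$. A *plane* of $\mathcal L_m$ is an affine function $u_m\le\mathcal L_m$, and $\nabla u_m$ is its slope.

## 2 TAG: Turn-taking Aggregated Gradient Approach

Both methods use the same trigger. At iteration $k$, each worker computes a real *score* $\pi_m^k$. Starting from some $\tau^0>0$, a common threshold evolves as follows.

> **TAG pass.** Set $\tau\leftarrow\tau^{k-1}/2$. For $m=1,\dots,M$ in turn: if $\pi_m^k>\tau$, worker $m$ uploads and the server announces $\tau\leftarrow2\pi_m^k$; otherwise worker $m$ stays silent. Call the final value $\tau^k$.

The last worker to upload is the *winner*. The server uses only the winner's upload, although all uploads are counted. Let $b^k$ be the winner's score, with $b^k=0$ if nobody speaks.

**Lemma 1 (lazy communication).** *For all $m$ and $k\ge1$,*

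$$\pi_m^k\le\tau^k,\qquad \tau^k\ge\tfrac12\tau^{k-1},\qquad b^k\ge\tfrac12\tau^k-\tfrac14\tau^{k-1}.$$

*The first $K$ passes contain at most $K+\log_2(\tau^K/\tau^0)$ uploads.*

We will choose the scores so that the error caused by a silent worker is a small multiple of its score, while the winner's score measures progress. One upload can then pay for the silence of all other workers.

**The gradient variant.** Let $R=0$, $\bar L\ge\sum_mL_m$ and $\beta:=\bar L/M$. Let $c_m^k$ be the tangent plane of $\mathcal L_m$ at $\hat\theta_m^k$, and put $\delta_m^k:=\nabla\mathcal L_m(\theta^k)-\nabla c_m^{k-1}$.

> **Algorithm 1 (TAG-G).** Set $\alpha=1/(16\bar L)$ and $\hat\theta_m^0=\theta^0$. Collect $\nabla^0$, stop if it is zero, and otherwise set $\tau^0=2\|\nabla^0\|^2$. For $k=1,\dots,K$:
>
> 1. The server broadcasts $\theta^k=\theta^{k-1}-\alpha\nabla^{k-1}$.
> 2. A TAG pass is run, with uploads $\delta_m^k$ and scores
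> $$\pi_m^k=\alpha^{-1}\langle\delta_m^k,\theta^k-\theta^{k-1}\rangle+\beta(\mathcal L_m-c_m^{k-1})(\theta^k).$$
> 3. The winner sets $\hat\theta_m^k=\theta^k$. All others keep $\hat\theta_m^k=\hat\theta_m^{k-1}$.

**The proximal variant.** Now let $R$ be $\mu$-strongly convex. For a family of planes $u=(u_1,\dots,u_M)$, let $\theta(u)$ and $\operatorname{val}(u)$ be the minimizer and the minimum of $R+\sum_mu_m$. Put $\operatorname{gap}(u):=\mathcal L^*-\operatorname{val}(u)$. Evaluating this strongly convex model at $\theta^*$ gives

$$\frac\mu2\|\theta(u)-\theta^*\|^2+\sum_m(\mathcal L_m-u_m)(\theta^*)\le\operatorname{gap}(u).\tag{5}$$

It therefore suffices to find planes with a small gap.

We start from planes $c_m^0$ with slopes $g_m^0$, for instance tangent planes collected in one initial round. Given $S,\Delta>0$, define

$$P=240M,\qquad s=\frac SM,\qquad E=\frac{2P^2s^2}\mu,\qquad a_0=P\min\Big\{1,\frac{2S^2}{\mu M\Delta}\Big\},\qquad A_0=Pa_0,$$

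$$a_k=a_{k-1}+\min\{1,a_{k-1}/P\},\qquad A_k=A_{k-1}+a_k .$$

> **Algorithm 2 (TAG-P).** Set $C_m^0=A_0c_m^0$, $z_m^0=g_m^0$, $\rho_m^0=1$ and $\tau^0=4ME$. For $k=1,\dots,K$:
>
> 1. The server broadcasts the minimizer $\theta^k$ of $A_kR+\sum_m(C_m^{k-1}+a_kc_m^{k-1})$.
> 2. Worker $m$ sets $\nu_m^k=(\rho_m^{k-1})^{2/3}$, $w_m^k=Pa_k/\nu_m^k$ and $\sigma_m^k=(s\nu_m^k)^2/E$. It computes
> $$x_m^k=\arg\min_x\ \mathcal L_m(x)-\langle z_m^{k-1},x\rangle+\tfrac12\sigma_m^ka_k\|x-\theta^k\|^2,$$
> $$z_m^k=z_m^{k-1}+\sigma_m^ka_k(\theta^k-x_m^k),\qquad\rho_m^k=\max\{\rho_m^{k-1},\|z_m^k-g_m^0\|/s\}.$$
> Its candidate plane is $q_m^k=\mathcal L_m(x_m^k)+\langle z_m^k,\cdot-x_m^k\rangle$.
> 3. A TAG pass is run, with uploads $(q_m^k-c_m^{k-1},\,w_m^k)$ and scores $\pi_m^k=w_m^k\,(q_m^k-c_m^{k-1})(\theta^k)$.
> 4. The winner sets $c_m^k=q_m^k$, and all others keep $c_m^k=c_m^{k-1}$. Then
> $$C_m^k=C_m^{k-1}+a_kc_m^{k-1}+w_m^k(c_m^k-c_m^{k-1}).$$
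>
> Output $\theta(\bar c^K)$, where $\bar c_m^k:=C_m^k/A_k$.

Optimality of $x_m^k$ gives $z_m^k\in\partial\mathcal L_m(x_m^k)$, so $q_m^k$ is a plane. Step 4 moves weight $w_m^k$ from the winner's old plane to its new one. The next lemma shows that this weight is always available.

**Lemma 2 (valid model).** *For any $S,\Delta>0$, each $\bar c_m^k$ is a plane of $\mathcal L_m$, and $a_k^2\le2A_k$.*

We add two remarks.

**R1)** The server stores only sums over workers. For $R=\frac\mu2\|\cdot\|^2$ and $\nabla^k=\sum_m\nabla c_m^k$, its update is

$$\theta^{k+1}=\theta^k-\frac{a_{k+1}(\nabla^k+\mu\theta^k)+w^k(\nabla^k-\nabla^{k-1})}{\mu A_{k+1}},$$

where $w^k$ is the winner's weight. This is a LAG step with extra weight on the newest correction.

**R2)** Several ingredients are borrowed. The weight transfer comes from Fercoq and Richtárik (2015) and Lin et al. (2015). The analysis of acceleration through regret follows Wang and Abernethy (2018). Keeping an unsent candidate is a form of error feedback (Stich et al., 2018), and increasing a stepsize with the distance traveled resembles Ivgi et al. (2023). What we add is the scores, the pass, and an accounting that replaces random sampling without losing a logarithmic factor.

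## 3 Iteration and communication complexity

We use one assumption for each variant.

**Assumption 1.** *$R=0$, each $\mathcal L_m$ is convex and $L_m$-smooth, and $\mathcal L$ is $\mu$-strongly convex.*

**Assumption 2.** *$R$ and all $\mathcal L_m$ are closed, proper and convex, and $R$ is $\mu$-strongly convex. There are $g_m^*\in\partial\mathcal L_m(\theta^*)$ with $-\sum_mg_m^*\in\partial R(\theta^*)$.*

The last condition is automatic for real-valued losses. Known strong convexity of a local loss can be moved into $R$.

### 3.1 Convergence in the smooth case

For TAG-G, put $D_m^k:=(\mathcal L_m-c_m^k)(\theta^k)\ge0$ and $\bar\kappa:=\bar L/\mu$. We use the **Lyapunov function**

$$\mathbb V^k:=\beta(\mathcal L(\theta^k)-\mathcal L^*)+\tfrac12\|\nabla^k\|^2+\sum_m(L_m+\beta)D_m^k+\tfrac14\tau^k .$$

**Lemma 3 (descent).** *Under Assumption 1, $\mathbb V^k\le\big(1-\frac1{48M+32\bar\kappa}\big)\mathbb V^{k-1}$.*

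**Theorem 1 (smooth case).** *Under Assumption 1, TAG-G satisfies*

$$\mathcal L(\theta^K)-\mathcal L^*\le(2M+1)\Big(1-\frac1{48M+32\bar\kappa}\Big)^K(\mathcal L(\theta^0)-\mathcal L^*),$$

*and it makes at most $M+K+\log_2(2+\bar\kappa/M)$ uploads.*

**Example.** Let $\mathcal L$ have smoothness constant $L$, let $L_m=L/M$ for all $m$, and let $\kappa=L/\mu\ge M$. For relative accuracy $\epsilon$, the bounds for gradient descent and LAG are both of order $M\kappa\log(1/\epsilon)$ uploads. TAG-G needs $O(\kappa\log(M/\epsilon))$.

### 3.2 Convergence in the general convex case

For TAG-P, write $g_m^k=\nabla c_m^k$ and define

$$\mathbb W^k:=A_k\operatorname{val}(\bar c^k)-\sum_m\frac{\|z_m^k-g_m^k\|^2}{2\sigma_m^k},\qquad\mathbb W^0:=A_0\operatorname{val}(c^0).$$

The first of the next two lemmas compares the server's progress with what it would gain if every candidate were uploaded. The second compares the candidates with any fixed plane.

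**Lemma 4 (ascent).** *For every $k\ge1$,*

$$\mathbb W^k-\mathbb W^{k-1}\ge a_k\Big(R+\sum_mq_m^k\Big)(\theta^k)+b^k-\frac{2\tau^k}P\sum_m\nu_m^k .$$

**Lemma 5 (local regret).** *Let $T=\sum_{k=1}^K\tau^k$ and $\Gamma=3+T/(2PE)$. Every plane $u_m$ of $\mathcal L_m$ satisfies*

$$\sum_{k=1}^Ka_k(u_m-q_m^k)(\theta^k)\le E\Big(\frac{4\Gamma\|\nabla u_m-g_m^0\|}s+1-\nu_m^{K+1}\Big).$$

This regret is linear in the distance $\|\nabla u_m-g_m^0\|$, whereas the usual bound is quadratic. That is why the sum (4) replaces the root sum of squares in (2). The negative term $-\nu_m^{K+1}$ controls the last term of Lemma 4.

**Theorem 2 (arbitrary convex losses).** *Let Assumption 2 and (4) hold, and let $\operatorname{gap}(c^0)\le\Delta$. Run TAG-P for*

$$K\ge K_0+2000\,S\sqrt{\frac M{\mu\epsilon}}\quad\text{iterations, where}\quad K_0:=\Big\lceil240M\log_2^+\frac{\mu M\Delta}{2S^2}\Big\rceil .$$

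*It makes at most $K+5$ uploads, and the following hold.*

*(a) We have $\operatorname{gap}(\bar c^K)\le\epsilon$, and hence $\frac\mu2\|\theta(\bar c^K)-\theta^*\|^2\le\epsilon$.*

*(b) The average $\bar\theta=\sum_{k=1}^Ka_k\theta^k/\sum_{k=1}^Ka_k$ satisfies $R(\bar\theta)+\sum_mu_m(\bar\theta)\le\mathcal L^*+\epsilon$ for every family of planes with $\sum_m\|\nabla u_m-g_m^0\|\le S$.*

The method does not need to know how the staleness is divided among the workers. It does not need the total either.

**Proposition 1 (unknown staleness).** *Given $\mu$, $\Delta$ and $\epsilon$, but not $S$, a restarted TAG-P maintains a point $\theta$ that satisfies $\frac\mu2\|\theta-\theta^*\|^2\le\epsilon$ at all times after*

$$O\big(M\log^2(2+\Delta/\epsilon)+S\sqrt{M/(\mu\epsilon)}\big)$$

*uploads, where $S$ is the left side of (4).*

### 3.3 Hidden smoothness and nonsmooth losses

We measure the nonlinearity of the losses around the solution by

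$$\omega(t):=\sum_m\sup_{\|h\|\le t}\big[\mathcal L_m(\theta^*+h)-\mathcal L_m(\theta^*)-\langle g_m^*,h\rangle\big].$$

**Corollary 1 (hidden smoothness).** *Let Assumption 2 hold, let $\operatorname{gap}(c^0)\le\Delta$ and $\epsilon\le\Delta/2$, and put $\Delta_j=2^{-j}\Delta$. Given radii $t_j>0$ with $\omega(t_j)\le\Delta_j$, restarted TAG-P reaches gap $\epsilon$ with*

$$O\Big(\sum_{j\ge0:\,\Delta_j>\epsilon}\Big(M+\frac1{t_j}\sqrt{M\Delta_j/\mu}\Big)\Big)$$

*uploads. In particular, if $\omega(t)\le\Lambda t^2/2$ for $t\le\varrho$, with $\Lambda$ and $\varrho$ known, the number of uploads is*

$$O\Big(\big(M+\sqrt{M\Lambda/\mu}\big)\log\frac\Delta\epsilon+\frac1\varrho\sqrt{M\Delta/\mu}\Big).$$

For globally smooth losses, take $\varrho=\infty$ and $\Lambda=\sum_mL_m$. This gives the accelerated randomized rate without randomness. In general, $\Lambda$ involves only an upper parabola at $\theta^*$. It can be arbitrarily smaller than $\sum_mL_m$, and the losses may be nondifferentiable elsewhere.

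**Corollary 2 (nonsmooth losses).** *Let $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$ be convex and let $\epsilon\le1$. Each of the following objectives can be minimized over the unit ball, to additive error $2\epsilon$, with $O(M\log(2M)+\sqrt M/\epsilon)$ uploads:*

*(a) $\sum_mf_m$, if $\sum_m\|g_m\|\le1$ whenever $\|\theta\|\le1$ and $g_m\in\partial f_m(\theta)$;*

*(b) $\max_mf_m$, if each $f_m$ is $1$-Lipschitz.*

For (a), deterministic server-side selection needs $\Omega(M/\epsilon)$ proximal queries (Woodworth and Srebro, 2016). For (b), earlier bounds up to logarithms are $M/\epsilon$ with full participation (Lan and Zhang, 2023), $M\epsilon^{-2/3}+\epsilon^{-2}$ with sampling (Asi et al., 2021), and $\epsilon^{-2}$ if the worst worker uploads a subgradient at each step.

## 4 Lower bounds

Take $R=\frac\mu2\|\cdot\|^2$, nonnegative losses, and $c_m^0=0$. Let $W$ be the span of the vectors uploaded so far.

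In a *span protocol*, worker $m$ may upload any vector in the smallest subspace that contains $W$ and is mapped into itself by all proximal maps of $\mathcal L_m$. The output lies in $W$. Scalars are free, and the speaker may be chosen with full knowledge of all losses. TAG-P is a span protocol.

A *server-side* protocol is more restricted. Using its past answers and random coins, the server chooses $m$, $\gamma>0$ and $x\in W$, and receives $\operatorname{prox}_{\gamma\mathcal L_m}(x)$.

**Theorem 3 (optimality).** *Let $M\ge2$ and $Q=S/\sqrt{\mu\epsilon}\ge9\sqrt M$. Suppose a span protocol makes at most $N$ uploads and returns $\theta$ with $\frac\mu2\|\theta-\theta^*\|^2\le\epsilon$ with probability at least $1/2$, on every instance of any dimension that satisfies Assumption 2, (4) and $\operatorname{gap}(c^0)\le4\epsilon$. Then:*

*(a) $N\ge\sqrt M\,Q/48$;*

*(b) if the protocol is server-side, $N\ge MQ^{2/3}/250$;*

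*(c) if the sequence of speakers is drawn independently of the losses, $N\ge MQ/96$.*

On this class $K_0=0$, so Theorems 2 and 3 show that the communication complexity is $\Theta(\sqrt MQ)$. At $Q=9\sqrt M$, TAG-P uses $O(M)$ uploads, while every server-side protocol needs $\Omega(M^{4/3})$.

## 5 Conclusions

For convex losses, lazy aggregation does not need unequal smoothness constants in order to save communication. When workers can take proximal steps, it does not need smoothness at all, and its optimal cost is set by the staleness of the stored gradients at the solution.

The results have limits. Unlike the analysis of LAG, ours requires each local loss to be convex. We count uploads only, although each iteration also takes a broadcast, a local computation at every worker, and $M$ turns. The constants are not optimized, no experiments are reported, and Theorem 3 is restricted to span protocols. Nonconvex local losses and inexact proximal steps are left for future work.

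## Appendix A. Proof of Lemma 1

The threshold is positive and never decreases during a pass. After the turn of worker $m$, it is at least $\pi_m^k$. This gives the first two inequalities.

If there is a winner, then $b^k=\tau^k/2$. Otherwise $b^k=0$ and $\tau^k=\tau^{k-1}/2$. The third inequality holds in both cases.

Each pass halves the threshold once, and each upload at least doubles it. Hence $U$ uploads in $K$ passes imply $\tau^K\ge2^{U-K}\tau^0$. ∎

## Appendix B. Proof of Lemma 2

Drop the index $m$, and set $\nu^0=1$ and $w^0=A_0$. Then $C^0-w^0c^0=0$, and

$$C^k-w^kc^k=(C^{k-1}-w^{k-1}c^{k-1})+(a_k+w^{k-1}-w^k)c^{k-1}.$$

Since $\nu^k\ge\nu^{k-1}\ge1$, we have $w^k-w^{k-1}\le P(a_k-a_{k-1})\le a_k$. Thus $C^k$ is a nonnegative combination of planes. Its coefficients sum to $A_k$, so $\bar c^k$ is a plane.

For the second claim, $a_0^2\le Pa_0=A_0$. Also $0\le a_k-a_{k-1}\le1$ gives $a_k^2-a_{k-1}^2\le2a_k$. Summing yields $a_k^2\le2A_k$. ∎

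## Appendix C. Proofs of Lemma 3 and Theorem 1

Let $B_m^k=(\mathcal L_m-c_m^{k-1})(\theta^k)$. Then $D_m^k=0$ for the winner, and $D_m^k=B_m^k$ for all other workers. Convexity of $\mathcal L_m-c_m^{k-1}$ gives

$$B_m^k-D_m^{k-1}\le\langle\delta_m^k,\theta^k-\theta^{k-1}\rangle=\alpha(\pi_m^k-\beta B_m^k)\le\alpha\tau^k-\alpha\beta B_m^k .$$

Since $\alpha\beta=1/(16M)\le1$, rearranging yields

$$B_m^k-D_m^{k-1}\le\alpha\tau^k-\tfrac12\alpha\beta D_m^{k-1}.\tag{6}$$

The affine function $\sum_mc_m^{k-1}$ has slope $\nabla^{k-1}$, so

$$\mathcal L(\theta^k)-\mathcal L(\theta^{k-1})=-\alpha\|\nabla^{k-1}\|^2+\sum_m(B_m^k-D_m^{k-1}).\tag{7}$$

A convex $L_m$-smooth function satisfies $\frac12\|\delta_m^k\|^2\le L_mB_m^k$ (Nesterov, 2004, Theorem 2.1.5). For the winner, we also have $\langle\delta_m^k,\nabla^{k-1}\rangle=\beta B_m^k-b^k$. Therefore

$$\tfrac12\|\nabla^k\|^2-\tfrac12\|\nabla^{k-1}\|^2\le-b^k+\sum_m(L_m+\beta)(B_m^k-D_m^k).\tag{8}$$

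If there is no winner, both sides of (8) vanish. Combining (7), (8) and Lemma 1 gives

$$\mathbb V^k-\mathbb V^{k-1}\le-\alpha\beta\|\nabla^{k-1}\|^2+\sum_m(L_m+2\beta)(B_m^k-D_m^{k-1})-\tfrac14\tau^k .$$

Insert (6), and use $\alpha\sum_m(L_m+2\beta)\le3/16$ and $\tau^k\ge\tau^{k-1}/2$. With $X^k:=\|\nabla^k\|^2+\frac12\sum_m(L_m+2\beta)D_m^k$, we obtain

$$\mathbb V^k-\mathbb V^{k-1}\le-\frac{X^{k-1}}{16M}-\frac{\tau^{k-1}}{32}.\tag{9}$$

It remains to bound $\mathbb V^k$ in terms of $X^k$. From $\sum_mc_m^k(\theta^*)\le\mathcal L^*$ and Young's inequality,

$$\mathcal L(\theta^k)-\mathcal L^*\le\sum_mD_m^k+\frac{\|\nabla^k\|^2}\mu+\frac\mu4\|\theta^k-\theta^*\|^2 .$$

By strong convexity, the last term is at most half the left side. Hence $\mathcal L(\theta^k)-\mathcal L^*\le2\sum_mD_m^k+2\|\nabla^k\|^2/\mu$, and so $\mathbb V^k\le(3+2\beta/\mu)X^k+\tau^k/4$. Together with (9), this proves Lemma 3.

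For Theorem 1, note that $\mathbb V^0=\beta(\mathcal L(\theta^0)-\mathcal L^*)+\|\nabla^0\|^2$ and

$$2\mu(\mathcal L(\theta^0)-\mathcal L^*)\le\|\nabla^0\|^2\le2\bar L(\mathcal L(\theta^0)-\mathcal L^*).$$

The upper bound and Lemma 3 give the stated rate. The lower bound gives $\tau^K\le4\mathbb V^0\le(2+\beta/\mu)\tau^0$. Lemma 1 and the $M$ initial uploads then give the count. ∎

## Appendix D. Proof of Lemma 4

We first record an inequality for one worker, dropping the index $m$. Let $u$ be a plane with slope $y$. Since $u(x^k)\le q^k(x^k)$,

$$a_k(u-q^k)(\theta^k)\le a_k\langle y-z^k,\theta^k-x^k\rangle=\frac{\langle y-z^k,z^k-z^{k-1}\rangle}{\sigma^k}\le\frac{\|y-z^{k-1}\|^2-\|y-z^k\|^2}{2\sigma^k}.\tag{10}$$

By the definition of the score and Lemma 1,

$$a_k(q^k-c^{k-1})(\theta^k)=\nu^k\pi^k/P\le\nu^k\tau^k/P.\tag{11}$$

Taking $u=c^{k-1}$ in (10) therefore gives

$$\frac{\|z^k-g^{k-1}\|^2}{2\sigma^k}\le\frac{\|z^{k-1}-g^{k-1}\|^2}{2\sigma^k}+\frac{\nu^k\tau^k}P.\tag{12}$$

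Now consider the server. The function minimized in Step 1 is $\mu A_k$-strongly convex. Its value at its minimizer $\theta^k$ is at least

$$A_{k-1}\operatorname{val}(\bar c^{k-1})+a_k\Big(R+\sum_mc_m^{k-1}\Big)(\theta^k).$$

If worker $j$ wins, Step 4 adds an affine function with value $b^k$ at $\theta^k$ and slope $w_j^k(z_j^k-g_j^{k-1})$. By strong convexity, the minimum then changes by at least

$$b^k-\frac{(w_j^k)^2\|z_j^k-g_j^{k-1}\|^2}{2\mu A_k}\ \ge\ b^k-\frac{\|z_j^k-g_j^{k-1}\|^2}{2\sigma_j^k}.$$

Here we used $a_k^2\le2A_k$ and $\sigma_j^k=\mu(\nu_j^k)^2/(2P^2)$.

The winner has $g_j^k=z_j^k$, and every other worker has $g_m^k=g_m^{k-1}$. Thus, with or without a winner,

$$\mathbb W^k\ge A_{k-1}\operatorname{val}(\bar c^{k-1})+a_k\Big(R+\sum_mc_m^{k-1}\Big)(\theta^k)+b^k-\sum_m\frac{\|z_m^k-g_m^{k-1}\|^2}{2\sigma_m^k}.$$

Apply (11) to the second term and (12) to the last. Since $\sigma_m^k$ is nondecreasing in $k$ and $z_m^0=g_m^0$, the lemma follows. ∎

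## Appendix E. Proof of Lemma 5

Drop the index $m$ and write $\rho_k$ for $\rho_m^k$. The slope $g^{k-1}$ is one of $z^0,\dots,z^{k-1}$, so both $g^{k-1}$ and $z^{k-1}$ lie within $s\rho_{k-1}$ of $g^0$. Moreover $\sigma^k\nu^k=s^2\rho_{k-1}^2/E$. By (12),

$$\|z^k-g^{k-1}\|\le s\rho_{k-1}\sqrt{4+\frac{2\tau^k}{PE}}\le s\rho_{k-1}\Big(2+\frac{\tau^k}{2PE}\Big).$$

The triangle inequality now gives $\rho_k\le\Gamma\rho_{k-1}$ for all $k\le K$.

Put $v=(\nabla u-g^0)/s$, $\zeta_k=(z^k-g^0)/s$ and $h_k=2\langle v,\zeta_k\rangle-\|\zeta_k\|^2$, so that $h_0=0$. By (10) and summation by parts,

$$\frac2E\sum_{k=1}^Ka_k(u-q^k)(\theta^k)\le\sum_{k=1}^K\rho_{k-1}^{-4/3}(h_k-h_{k-1})=\sum_{k=1}^K\big(\rho_{k-1}^{-4/3}-\rho_k^{-4/3}\big)h_k+\rho_K^{-4/3}h_K .$$

A term of the last sum can be nonzero only if $\rho_k>\rho_{k-1}$, and then $\|\zeta_k\|=\rho_k$. In that case $h_k\le2\Gamma\|v\|t-t^2$ for every $t\in[\rho_{k-1},\rho_k]$. The sum is therefore at most

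$$\int_1^{\rho_K}\tfrac43t^{-7/3}\big(2\Gamma\|v\|t-t^2\big)\,dt=8\Gamma\|v\|\big(1-\rho_K^{-1/3}\big)-2\big(\rho_K^{2/3}-1\big).$$

The remaining term satisfies $\rho_K^{-4/3}h_K\le2\|v\|\rho_K^{-1/3}$. Adding the two bounds gives at most $8\Gamma\|v\|-2(\nu^{K+1}-1)$, as claimed. ∎

## Appendix F. Proof of Theorem 2

We first prove by induction that $\sum_m\nu_m^k\le15M$ for all $k$. This holds for $k=1$. Suppose it holds up to some index $K$, and let $T=\sum_{k=1}^K\tau^k$.

The last term of Lemma 4 is then at most $\tau^k/8$ in absolute value. Lemma 1 gives $\sum_kb^k\ge T/4-ME$. Hence

$$\mathbb W^K-\mathbb W^0\ge\sum_{k=1}^Ka_k\Big(R+\sum_mq_m^k\Big)(\theta^k)+\frac T8-ME .$$

Let $u$ be any family of planes with $\sum_m\|\nabla u_m-g_m^0\|\le S=Ms$. Summing Lemma 5 over the workers gives

$$\sum_{k=1}^Ka_k\sum_m(u_m-q_m^k)(\theta^k)\le13ME+\frac T{120}-E\sum_m\nu_m^{K+1}.$$

Also $\mathbb W^K\le A_K(\mathcal L^*-\operatorname{gap}(\bar c^K))$. Since $A_0\Delta\le ME$, we have $\mathbb W^0\ge A_0\mathcal L^*-ME$. Combining these four inequalities,

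$$A_K\operatorname{gap}(\bar c^K)+\sum_{k=1}^Ka_k\Big[\Big(R+\sum_mu_m\Big)(\theta^k)-\mathcal L^*\Big]+\frac T{10}+E\sum_m\nu_m^{K+1}\le15ME.\tag{13}$$

Choose $u_m=\mathcal L_m(\theta^*)+\langle g_m^*,\cdot-\theta^*\rangle$, which is admissible by (4). Assumption 2 gives $R+\sum_mu_m\ge\mathcal L^*$ everywhere, and Lemma 2 gives $\operatorname{gap}(\bar c^K)\ge0$. All terms on the left of (13) are therefore nonnegative. In particular $\sum_m\nu_m^{K+1}\le15M$. This closes the induction, so (13) holds for every $K$.

The same choice of $u$ gives $\tau^K\le150ME<2^6\tau^0$. By Lemma 1, there are at most $K+5$ uploads.

While $a_k<P$, it grows by the factor $1+1/P\ge2^{1/P}$ per iteration. Thus $a_{K_0}\ge P$, and afterwards $a_k$ grows by one per iteration. Hence $A_K-A_0\ge(K-K_0)^2/2$. For $K$ as in the theorem,

$$\frac{15ME}{A_K-A_0}\le\frac{60\cdot240^2\,MS^2}{\mu(K-K_0)^2}\le\epsilon .$$

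Part (a) now follows from (13) and (5). For part (b), use (13) with the given $u$, drop the three nonnegative terms, and apply Jensen's inequality to $R+\sum_mu_m$. ∎

## Appendix G. Proofs of Proposition 1 and the corollaries

**Proposition 1.** For $i=0,1,\dots$, run TAG-P from $c^0$ with the guess $S_i=2^i\sqrt{\mu M\epsilon}$. Use the smallest number $K^{(i)}$ of iterations allowed by Theorem 2, and abandon a run once it exceeds $K^{(i)}+5$ uploads. Among completed runs, the server keeps the one with the largest $\operatorname{val}$, which it can compute.

By Lemma 2, every completed run outputs valid planes. Let $I$ be the first index with $S_I\ge S$. From the end of run $I$ on, the retained planes have gap at most $\epsilon$, and (5) applies.

With $\lambda=\log(2+\Delta/\epsilon)$, run $i$ costs $O(M\lambda+M2^i)$. The total through run $I$ is $O(M\lambda(I+1)+M2^I)=O(M\lambda^2+M2^I)$. Finally, $2^I\le1+2S/\sqrt{\mu M\epsilon}$. ∎

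**Corollary 1.** Suppose $\operatorname{gap}(u)\le\Delta_j$. Evaluate $u_m\le\mathcal L_m$ at distance $t_j$ from $\theta^*$ in the direction of $\nabla u_m-g_m^*$, and sum over $m$. By (5),

$$t_j\sum_m\|\nabla u_m-g_m^*\|\le\sum_m(\mathcal L_m-u_m)(\theta^*)+\omega(t_j)\le2\Delta_j .$$

We may thus start TAG-P from $u$ with gap bound $\Delta_j$ and $S=2\Delta_j/t_j+\sqrt{\mu M\Delta_j}$. Then $K_0=0$, and Theorem 2 reaches gap $\Delta_{j+1}$ with $O(M+\sqrt{M\Delta_j/\mu}/t_j)$ uploads. Restarting from $\bar c^K$ costs no uploads, because each worker knows its own plane and the server knows their sum.

For the second claim, take $t_j=\min\{\varrho,\sqrt{2\Delta_j/\Lambda}\}$ and sum over $j$. ∎

**Corollary 2.** Let $\mu=\epsilon$, and let $\iota$ be the indicator function of the unit ball. In both parts the local losses are real-valued, so Assumption 2 holds.

(a) Take $R=\frac\mu2\|\cdot\|^2+\iota$ and $\mathcal L_m=f_m$, and start from tangent planes at $0$. Then $S=2$ and $\Delta=1$ are valid, and $K_0=O(M\log(2M))$. Apply Theorem 2(b) with tangent planes at $\bar\theta$. The regularizer adds at most $\epsilon/2$ to the error.

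(b) After one round of uploads, subtract a constant so that $\max_mf_m(0)=0$. The optimal value $f^*$ then lies in $[-1,0]$. In the variables $(\theta,t)$, set

$$R=t+\tfrac\mu2(\|\theta\|^2+t^2)+\iota(\theta),\qquad\mathcal L_m=\max\{0,f_m(\theta)-t\},\qquad c_m^0=0 .$$

We have $\mathcal L^*\le f^*+\mu$ and $t^*\le\mathcal L^*\le\mathcal L(0,0)=0$. The optimal subgradients have the form $\lambda_m(g_m,-1)$ with $\lambda_m\ge0$ and $\|g_m\|\le1$. Optimality in $t$ gives $\sum_m\lambda_m=1+\mu t^*\le1$. Hence $S=\sqrt2$ and $\Delta=1/(2\mu)$ are valid, and again $K_0=O(M\log(2M))$.

Let $(\bar\theta,\bar t)$ be the averaged iterate, let $j$ maximize $f_j(\bar\theta)$, and let $g\in\partial f_j(\bar\theta)$. Apply Theorem 2(b) with $u_j=f_j(\bar\theta)+\langle g,\theta-\bar\theta\rangle-t$ and all other planes zero. This gives $f_j(\bar\theta)\le\mathcal L^*+\epsilon\le f^*+2\epsilon$. ∎

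## Appendix H. Proof of Theorem 3

The alternating chain below follows Arjevani and Shamir (2015), its use in parallel copies follows Woodworth and Srebro (2016), and the random assignment of links follows Carmon et al. (2021).

**The instances.** A *chain* of even length $n$ consists of the links $x_1=\xi$ and $x_i=x_{i-1}$ for $2\le i\le n$. Each worker owns some links of one parity in one chain. Its loss is the indicator function of those constraints, or zero if it owns none.

Take $J$ chains on disjoint coordinates, with $\xi^2=8\epsilon/(\mu Jn)$. Every coordinate of $\theta^*$ equals $\xi$, so $\operatorname{gap}(c^0)=4\epsilon$. An output with at most $Jn/2$ nonzero coordinates has error at least $2\epsilon$ and therefore fails.

The links have normals $v_1=e_1$ and $v_i=e_i-e_{i-1}$, and $\sum_i(n-i+1)v_i$ is the all-ones vector. Assumption 2 thus holds with

$$g_m^*=-\mu\xi\sum_{i\text{ owned by }m}(n-i+1)v_i.\tag{14}$$

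A worker's proximal map averages each pair of coordinates that it links, and sets $x_1=\xi$ if it owns the first link. Suppose the vectors in $W$ are supported, within some chain, on its first $j$ coordinates. The proximal map preserves this support unless the worker owns link $j+1$. In that case it preserves support on the first $j+1$ coordinates. So an upload reaches at most one new coordinate, and only if it comes from the owner of the next link.

If each chain is split between two workers, every entry of (14) is at most $\mu\xi n$ in absolute value. The staleness is then at most

$$2J\mu\xi n^{3/2}=n\sqrt{32J\mu\epsilon}.\tag{15}$$

**Part (a).** Take $J=\lfloor M/2\rfloor\ge M/3$ chains with two workers each, and let $n=2\lfloor Q/(8\sqrt M)\rfloor\ge Q/(8\sqrt M)$. By (15), the staleness is at most $S$. Success requires more than $Jn/2\ge\sqrt MQ/48$ uploads.

**Part (b).** Take $J=1$ and two disjoint groups of $G=\lfloor M/2\rfloor$ workers. Give each odd link to a uniformly random member of the first group and each even link to a uniformly random member of the second, all independently. By (14), the staleness is at most $\sqrt2\mu\xi n^2=4n^{3/2}\sqrt{\mu\epsilon}$. This is at most $S$ for

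$$n=2\big\lfloor(Q/4)^{2/3}/2\big\rfloor\ge(Q/4)^{2/3}/2 .$$

Up to and including the query that reaches coordinate $j$, the answers do not depend on the owner of link $j+1$. Afterwards, answers from other workers reveal only that they are not that owner. Let $T_j$ be the number of further queries until the owner is polled, with $T_j=\infty$ if this never happens. Then $\Pr(T_j\le t)\le t/G$.

Success requires $T_0+\dots+T_{n/2-1}\le N$, so at least $n/4$ of these $n/2$ times are at most $4N/n$. By Markov's inequality, this has probability at most $8N/(nG)$. Hence $N\ge nG/16\ge MQ^{2/3}/250$.

**Part (c).** Some pair of workers speaks at most $2N/M$ times in expectation. Split a single chain between them, with $n=2\lfloor Q/12\rfloor\ge Q/12$. By (15), the staleness is at most $S$. Success requires more than $n/2$ uploads from this pair, which has probability at most $4N/(Mn)$. Hence $N\ge Mn/8\ge MQ/96$. ∎
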